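\documentclass[amsmath,amssymb,pra]{revtex4}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\tr}[1]{\mathrm{tr}\left\{#1\right\}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title{Dimension-free stability of Holevo's bound with the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For every finite ensemble of finite-dimensional quantum states and every measurement with finitely many outcomes, we prove that the Holevo quantity $\chi$ and the mutual information $I$ satisfy $\chi-I\geq (T/11)^4$. Here $T$ is the smallest average trace distance by which dephasing in one orthonormal basis moves the states. Within a factor of two, it is the distance to the nearest commuting ensemble. The constant is independent of the dimension, the number of states, their spectra, and the measurement. If the average state commutes with every signal state, then $\chi-I\geq T^2/16$. Both exponents are optimal. The proof also gives a stable form of the equality conditions, and it shows that a finite-dimensional bipartite state with small quantum discord is close to a state with zero discord, uniformly in both dimensions.
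\end{abstract}

\maketitle

Classical information stored in quantum states cannot always be read out in full. Suppose that the word $j$ occurs with probability $\pi_j$ and is encoded in the state $\rho_j$. By Holevo's theorem \cite{hol73}, the mutual information $I$ between the word and the outcome of any measurement is at most $\chi=S(\bar\rho)-\sum_j\pi_jS(\rho_j)$, where $\bar\rho=\sum_j\pi_j\rho_j$ and $S$ is the von Neumann entropy. The value $\chi$ can be attained if and only if the states commute \cite{hol73,rus02}. Several corrections to the bound are known, most of them depending on the measurement \cite{sww96,jac06}. Kafri and Deffner \cite{kaf12} obtained one from a quantum fluctuation theorem,
\begin{equation}
\label{kd}
\chi-I\geq-\ln\gamma\geq0\,,
\end{equation}
where $\gamma$ is the efficacy of a two-time measurement, and they determined when equality holds. After the work of Fawzi and Renner \cite{faw15}, the gap $\chi-I$ was also bounded from below by the error of preparing the states anew from the measurement outcome \cite{ses15,wil15,jun18,sut17}. The latter approach has recently been completed to an exact integral identity \cite{yan26}.

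These results do not say how close to a commuting ensemble a small gap forces the states to be. Compactness gives some such estimate in each fixed dimension, but a uniform one is not to be taken for granted. For strong subadditivity, near equality implies approximate recoverability, and yet the state may be far from every state that attains equality \cite{ibi08,chr12}. Theorems on almost commuting matrices \cite{gle10,fil10,ban26} are uniform in the dimension, but they concern a given number of bounded matrices in the normalized Hilbert--Schmidt norm. An ensemble may contain any number of states with arbitrary spectra, and one basis has to serve all of them.

We prove a uniform estimate in two parts. The first is a general rounding theorem, which turns an overcomplete family of approximate eigenvectors into an orthonormal basis and loses only a constant factor in trace norm. In the second part we build such a family from any measurement with a small gap. For finite ensembles in finite dimensions, the result is the sharpened bound
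\begin{equation}
\label{main}
\chi-I\geq\left(\frac{T}{11}\right)^4,\qquad
T=\min_{\{e_n\}}\ \frac12\sum_j\pi_j\Big\|\rho_j-\sum_n\proj{e_n}\,\rho_j\,\proj{e_n}\Big\|_1\,,
\end{equation}
with the minimum taken over orthonormal bases. The correction is a property of the ensemble alone, it is positive for every noncommuting ensemble, and its exponent cannot be lowered. To our knowledge, no earlier bound controls $T$ by the gap independently of the dimension and the number of states. We then derive stable equality conditions. We close with examples in which the correction in Eq.~\eqref{kd} vanishes while ours does not, or in which the recovery corrections are smaller than ours by an unbounded factor.

\subparagraph{General rounding theorem}

Let $\rho$ be a density matrix on $\mc{H}_\mc{E}\otimes\mc{H}_\mc{M}$, where the encoding space $\mc{H}_\mc{E}$ has dimension $d$ and the message space $\mc{H}_\mc{M}$ has any finite dimension. Put $A=\sqrt\rho$. Operators on one factor are extended by the identity on the other. Likewise, a vector $\ket{v}\in\mc{H}_\mc{E}$ also stands for the map $\ket{v}\otimes\id$ from $\mc{H}_\mc{M}$ to $\mc{H}_\mc{E}\otimes\mc{H}_\mc{M}$, so that $\bra{v}\rho\ket{v}$ is an operator on $\mc{H}_\mc{M}$. Schatten norms are written $\|\cdot\|_p$, and logarithms are natural. For an orthonormal basis $e=\{e_n\}$ of $\mc{H}_\mc{E}$ define
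\begin{equation}
\label{defT}
\mc{D}_e(\rho)=\sum_n\proj{e_n}\,\rho\,\proj{e_n}\,,\qquad
T(\rho)=\min_e\tfrac12\|\rho-\mc{D}_e(\rho)\|_1\,.
\end{equation}

Consider vectors $v_z\in\mc{H}_\mc{E}$ and Hermitian operators $a_z$ on $\mc{H}_\mc{M}$, depending measurably on a discrete or continuous label $z$, such that
\begin{equation}
\label{frame}
\int\td z\,\proj{v_z}=\id\,,\qquad\int\td z\,\|v_z\|^2\,\|a_z\|_2^2=1\,.
\end{equation}
The vectors need not be normalized or orthogonal. We regard them as approximate eigenvectors of $A$ with operator-valued eigenvalues $a_z$, and total error
\begin{equation}
\label{defU}
U=\int\td z\,\big\|A\ket{v_z}-\ket{v_z}a_z\big\|_2^2\,.
\end{equation}
The rounding theorem states that, under the conditions \eqref{frame},
\begin{equation}
\label{round1}
T(\rho)\leq4\sqrt U\,,
\end{equation}
and that there are an orthonormal basis $e$ and labels $z_1,\dots,z_d$ with
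\begin{equation}
\label{round2}
\frac12\Big\|\rho-\sum_n\proj{e_n}\otimes a_{z_n}^2\Big\|_1\leq\sqrt{8U}\,.
\end{equation}

To prove this we draw the basis at random, using the sequential sampling procedure of Hough, Krishnapur, Peres, and Vir\'ag for determinantal point processes \cite{hou06}. Start with $Q_d=\id$. For $n=d,d-1,\dots,1$, given the projector $Q_n$ of rank $n$, draw $z_n$ with probability density $\|Q_nv_z\|^2/n$ and set
\begin{equation}
e_n=\frac{Q_nv_{z_n}}{\|Q_nv_{z_n}\|}\,,\qquad Q_{n-1}=Q_n-\proj{e_n}\,.
\end{equation}
The $e_n$ form an orthonormal basis, and $Q_n=\sum_{m\leq n}\proj{e_m}$. Write $\Ex$ for the average over this process. Given $Q_n$, the mean of $\proj{e_n}$ is $Q_n/n$, by Eq.~\eqref{frame}. Induction gives $\Ex\,Q_n=(n/d)\,\id$. In particular $z_n$ has the unconditional density $\|v_z\|^2/d$, and so
\begin{equation}
\label{marg}
\Ex\,\proj{e_n}=\id/d\,,\qquad\Ex\,\|a_{z_n}\|_2^2=1/d\,.
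\end{equation}

The main point is that the error of the problem that remains after each draw does not grow on average. For a projector $Q$ on $\mc{H}_\mc{E}$ let
\begin{equation}
U(Q)=\int\td z\,\big\|QAQ\ket{v_z}-Q\ket{v_z}a_z\big\|_2^2\,.
\end{equation}
We claim that
\begin{equation}
\label{super}
\Ex\left[U(Q_{n-1})\,|\,Q_n\right]\leq U(Q_n)\,,\qquad\text{and hence}\qquad\Ex\,U(Q_n)\leq U\,.
\end{equation}
Expand $A$ and $a_z$ in a Hilbert--Schmidt orthonormal basis of Hermitian operators on $\mc{H}_\mc{M}$. Then $U(Q)$ becomes a sum of terms of the same form, each with a Hermitian operator on $\mc{H}_\mc{E}$ in place of $A$ and real numbers in place of $a_z$. It suffices to treat one such term. Replacing $A$ by $Q_nAQ_n$ and $v_z$ by $Q_nv_z$, we may also assume that $Q_n$ is the identity on a space of dimension $n$. With $B=\int\td z\,a_z\proj{v_z}$ and $C=\int\td z\,a_z^2\proj{v_z}$, we have $U(Q)=\tr{QAQA-2QAQB+QC}$. Let $\langle\cdot\rangle$ denote the expectation value in the vector $e_n$. Inserting $Q_{n-1}=\id-\proj{e_n}$ gives
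\begin{equation}
U(Q_{n-1})-U(Q_n)=\Big[\langle A-B\rangle^2-2\langle(A-B)^2\rangle\Big]+\Big[2\langle B^2\rangle-\langle B\rangle^2-\langle C\rangle\Big]\,.
\end{equation}
The first bracket is never positive. Averaging over the single draw $z_n$, we find
\begin{equation}
\Ex\,\langle B^2\rangle=\frac{\tr{B^2}}{n}=\Ex\,a_{z_n}\langle B\rangle\,,\qquad
\Ex\,\langle C\rangle=\frac{\tr{C}}{n}=\Ex\,a_{z_n}^2\,.
\end{equation}
The mean of the second bracket is therefore $-\Ex\,(a_{z_n}-\langle B\rangle)^2\leq0$, which proves Eq.~\eqref{super}.

We return to operator-valued $a_z$ and define
\begin{equation}
K=\sum_n\proj{e_n}\otimes a_{z_n}\,,\qquad X=A-K\,,\qquad X_{mn}=\bra{e_m}X\ket{e_n}\,.
\end{equation}
Then $\sum_{m\leq n}\|X_{mn}\|_2^2=\|Q_nA\ket{e_n}-\ket{e_n}a_{z_n}\|_2^2$. Given $Q_n$, the mean of this quantity is exactly $U(Q_n)/n$, so its unconditional mean is at most $U/n$. Summing over $n$ would cost a factor $\ln d$. The trace norm allows us to avoid this factor by means of the weight $W=\sum_nn^{1/4}\proj{e_n}$. Since $X$ is Hermitian and $\sum_{n\leq d}n^{-1/2}\leq2\sqrt d$,
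\begin{equation}
\label{XW}
\Ex\,\|XW\|_2^2=\Ex\sum_{m,n}\sqrt n\,\|X_{mn}\|_2^2\leq2\sum_n\sqrt n\ \Ex\sum_{m\leq n}\|X_{mn}\|_2^2\leq4U\sqrt d\,.
\end{equation}
On the other hand, Eq.~\eqref{marg} gives
\begin{equation}
\label{AW}
\Ex\,\|AW^{-1}\|_2^2=\Ex\,\|KW^{-1}\|_2^2=\frac1d\sum_nn^{-1/2}\leq\frac2{\sqrt d}\,.
\end{equation}
From $\rho-K^2=AX+XK$ and H\"older's inequality,
\begin{equation}
\label{hoelder}
\|\rho-K^2\|_1\leq\|XW\|_2\left(\|AW^{-1}\|_2+\|KW^{-1}\|_2\right)\,.
\end{equation}
The dimension now cancels. The Cauchy--Schwarz inequality yields $\Ex\,\|\rho-K^2\|_1\leq2\sqrt{8U}$, so some realization satisfies Eq.~\eqref{round2}.

For Eq.~\eqref{round1} we use $K'=\mc{D}_e(\rho)^{1/2}=\sum_n\proj{e_n}\otimes c_n$ in place of $K$, where $c_n=\bra{e_n}A^2\ket{e_n}^{1/2}$. Let $\alpha_n=\bra{e_n}A\ket{e_n}\geq0$. Since $c_n^2\geq\alpha_n^2$ and the square root is operator monotone, $c_n\geq\alpha_n$. Therefore
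\begin{equation}
\|(A-K')\ket{e_n}\|_2^2=2\,\tr{c_n^2-c_n\alpha_n}\leq2\,\tr{c_n^2-\alpha_n^2}=2\sum_{m\neq n}\|X_{mn}\|_2^2\,.
\end{equation}
It follows that $\|(A-K')W\|_2^2\leq2\|XW\|_2^2$, while $\|K'W^{-1}\|_2=\|AW^{-1}\|_2$. Repeating the step \eqref{hoelder} with $K'$ gives $\Ex\,\|\rho-\mc{D}_e(\rho)\|_1\leq8\sqrt U$, which proves Eq.~\eqref{round1}.

\subparagraph{Holevo's bound}

Let the encoding be measured with a positive operator valued measure (POVM) $\{M_k\}$ that has finitely many outcomes. We keep $\rho$ general and write
\begin{equation}
\bar\rho=\mathrm{tr}_\mc{M}\{\rho\}\,,\qquad q_k=\tr{M_k\bar\rho}\,,\qquad\ell_k=\mathrm{tr}_\mc{E}\{M_k\rho\}/q_k\,.
\end{equation}
Thus $\ell_k$ is the state of $\mc{M}$ conditioned on the outcome $k$. Outcomes with $q_k=0$ are omitted. The mutual information with $\mc{M}$ that is lost in the measurement is
\begin{equation}
\label{delta}
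\delta=S(\bar\rho)-S(\rho)+\sum_kq_kS(\ell_k)\,.
\end{equation}
We shall prove, for every such state and POVM, that
\begin{equation}
\label{general}
\delta\geq\left(\frac{T(\rho)}{11}\right)^4,
\end{equation}
and that
\begin{equation}
\label{quadratic}
\delta\geq\frac{T(\rho)^2}{16}\qquad\text{if}\quad[\rho,\bar\rho\otimes\id]=0\,.
\end{equation}

An ensemble corresponds to $\rho=\sum_j\pi_j\rho_j\otimes\proj{j}$. With $\pi_{k|j}=\tr{M_k\rho_j}$ we then have $\ell_k=\sum_j(\pi_j\pi_{k|j}/q_k)\proj{j}$, $\delta=\chi-I$, and $T(\rho)=T$. So Eq.~\eqref{general} contains Eq.~\eqref{main}, and Eq.~\eqref{quadratic} applies whenever $\bar\rho$ commutes with each $\rho_j$, for instance when $\bar\rho$ is maximally mixed. If $T_0$ is the smallest average trace distance from $\{\rho_j\}$ to a commuting family of states, then $T_0\leq T\leq2T_0$. The upper bound holds because $\mc{D}_e$ contracts the trace norm and fixes the states that are diagonal in $e$.

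For a general bipartite state, the infimum of $\delta$ over POVMs is the quantum discord \cite{oll01,hen01}, and $\mc{D}_e(\rho)$ has zero discord. Equation \eqref{general} thus places every state of discord $\eta$ within trace distance $11\,\eta^{1/4}$ of a state of zero discord. This strengthens the conclusion of Ref.~\cite{ses15} that such a state is an approximate fixed point of a measure-and-prepare channel.

In the proof we may assume that $\bar\rho$ is invertible. Indeed, compressing the $M_k$ to its support changes none of $q_k$, $\ell_k$, and $\delta$, and a basis of the support can be completed arbitrarily. Write
\begin{equation}
\bar\rho=\sum_bs_b\proj{b}\,,\qquad h_b=\tfrac12\ln s_b\,,\qquad\sigma=\bar\rho\otimes\id\,.
\end{equation}
Our approximate eigenvectors will come from the POVM, filtered by a narrow window in the spectrum of $\bar\rho$. We need one estimate for the filter and one for the POVM.

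\paragraph*{The spectral filter}
We use Theorem 2.1 of Junge, Renner, Sutter, Wilde, and Winter \cite{jun18}. Let $D$ be the relative entropy, $\mc{N}$ a channel, $\sigma$ a positive definite operator, and $\rho$ a state. The theorem states that
\begin{equation}
\label{jrsww}
D(\rho\|\sigma)-D(\mc{N}(\rho)\|\mc{N}(\sigma))\geq-2\int\td t\,\beta(t)\ln\big\|\sqrt\rho\sqrt{\tau_t}\big\|_1\,,
\end{equation}
where $\beta(t)=\frac\pi2[1+\cosh(\pi t)]^{-1}$ is a probability density on the real line and
\begin{equation}
\tau_t=\sigma^{(1-it)/2}\,\mc{N}^\dagger\!\left(\mc{N}(\sigma)^{-(1-it)/2}\,\mc{N}(\rho)\,\mc{N}(\sigma)^{-(1+it)/2}\right)\sigma^{(1+it)/2}\,.
\end{equation}
Take $\mc{N}(\cdot)=\sum_k\proj{k}\otimes\mathrm{tr}_\mc{E}\{M_k\,\cdot\,\}$. The left side of Eq.~\eqref{jrsww} is then $\delta$. Moreover, $\mc{N}(\sigma)=\sum_kq_k\proj{k}\otimes\id$ commutes with $\mc{N}(\rho)$. Hence $\tau_t=\sigma^{-it/2}\tau\sigma^{it/2}$ with a single density matrix
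\begin{equation}
\label{tau}
\tau=\sigma^{1/2}\Big(\sum_kM_k\otimes\ell_k\Big)\sigma^{1/2}\,.
\end{equation}
Put $A_t=\sigma^{it/2}A\sigma^{-it/2}$, so that $\|\sqrt\rho\sqrt{\tau_t}\|_1=\|A_t\sqrt\tau\|_1$. H\"older's inequality for the product $A_t^{1/2}\cdot A_t^{1/2}\tau^{1/4}\cdot\tau^{1/4}$, with exponents $4,2,4$, gives the known estimate $\|A_t\sqrt\tau\|_1^2\leq\tr{A_t\sqrt\tau}$ \cite{aud08}. The inequalities of Jensen and Cauchy--Schwarz now turn Eq.~\eqref{jrsww} into
\begin{equation}
\label{avg}
e^{-\delta}\leq\int\td t\,\beta(t)\,\tr{A_t\sqrt\tau}\leq\Big\|\int\td t\,\beta(t)A_t\Big\|_2\,.
\end{equation}
Let $\omega_{bc}=h_b-h_c$ and $p_{bc}=\|\bra{b}A\ket{c}\|_2^2$, so that $\sum_{b,c}p_{bc}=1$. Since $\int\td t\,\beta(t)e^{i\omega t}=\omega/\sinh\omega$, the square of the last norm in Eq.~\eqref{avg} is $\sum_{b,c}p_{bc}\,\omega_{bc}^2/\sinh^2\omega_{bc}$. Using $\sinh^2\omega\geq\omega^2(1+\omega^2/3)$, we obtain
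\begin{equation}
\label{modular}
\sum_{b,c}p_{bc}\,\frac{\omega_{bc}^2}{3+\omega_{bc}^2}\leq1-e^{-2\delta}\leq2\delta\,.
\end{equation}

For a width $\epsilon>0$ and real $x$, define the filter
\begin{equation}
F_x=\sum_bf(x-h_b)\proj{b}\,,\qquad f(y)=(2\pi\epsilon^2)^{-1/4}e^{-y^2/4\epsilon^2}\,.
\end{equation}
Here $f^2$ is the centered normal density of variance $\epsilon^2$, and $\int\td x\,F_x^2=\id$. Because
$1-e^{-\omega^2/8\epsilon^2}\leq\min\{1,\omega^2/8\epsilon^2\}\leq[1+3/(8\epsilon^2)]\,\omega^2/(3+\omega^2)$,
Eq.~\eqref{modular} shows that the filter nearly commutes with $A$:
\begin{equation}
\label{kappa}
\kappa\equiv\int\td x\,\|[F_x,A]\|_2^2=2\sum_{b,c}p_{bc}\left(1-e^{-\omega_{bc}^2/8\epsilon^2}\right)\leq4\delta+\frac{3\delta}{2\epsilon^2}\,.
\end{equation}

\paragraph*{The measurement}
The second estimate is an instance of the resolvent method of Petz \cite{pet86}, in the quantitative form introduced by Carlen and Vershynina \cite{car20}. We derive the version that we need. Define
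\begin{equation}
J=\sum_k\ket{k}\otimes M_k^{1/2}\,,\qquad\ell=\sum_k\proj{k}\otimes\id_\mc{E}\otimes\ell_k\,,\qquad\phi_u(p)=\frac{p}{p+u}\quad(u>0)\,.
\end{equation}
The map $J$ is an isometry, and for every function $g$,
\begin{equation}
\label{traces}
\tr{g(\ell)J\rho J^\dagger}=\sum_kq_k\tr{g(\ell_k)\ell_k}\,,\qquad\tr{g(\ell)J\sigma J^\dagger}=\sum_kq_k\tr{g(\ell_k)}\,.
\end{equation}
We claim that
\begin{equation}
\label{resolvent}
\sum_b\int_0^\infty\td u\,\big\|\left[J\phi_u(\rho)-\phi_u(s_b\ell)J\right]\ket{b}\big\|_2^2\leq\delta\,.
\end{equation}

Fix $t>0$ and put $Y=\sum_b\phi_{ts_b}(\rho)\proj{b}$ and $G=\phi_t(\ell)$. Then $\rho Y+tY\sigma=\rho$. On maps with the same domain and target as $J$, consider the inner product
\begin{equation}
(Z',Z)=\tr{Z'^\dagger\left(J\rho J^\dagger Z+tZ\sigma\right)}\,.
\end{equation}
It satisfies $(Z,Z)\geq t\|Z\sigma^{1/2}\|_2^2$ and $(Z',JY)=\tr{Z'^\dagger J\rho}$. With Eq.~\eqref{traces}, $JJ^\dagger\leq\id$, and $\phi_t(p)^2(p+t)=p\,\phi_t(p)$, we find
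\begin{equation}
\begin{split}
(JY,JY)&=\tr{Y^\dagger\rho}\,,\qquad(GJ,JY)=\sum_kq_k\tr{\ell_k\phi_t(\ell_k)}\,,\\
(GJ,GJ)&\leq\tr{G^2J\rho J^\dagger}+t\,\tr{G^2J\sigma J^\dagger}=\sum_kq_k\tr{\ell_k\phi_t(\ell_k)}\,.
\end{split}
\end{equation}
Let $\rho=\sum_ir_i\proj{\psi_i}$ be a spectral decomposition. Expanding $(Z,Z)$ for $Z=JY-GJ$ yields
\begin{equation}
\label{fixedt}
t\,\|(JY-GJ)\sigma^{1/2}\|_2^2\leq\sum_{i,b}r_i\,\|\langle b|\psi_i\rangle\|^2\,\phi_t(r_i/s_b)-\sum_kq_k\tr{\ell_k\phi_t(\ell_k)}\,.
\end{equation}
Each of the two sums on the right is an average of $\phi_t$ over a probability distribution on the positive numbers. Since $\int_0^\infty[\phi_t(p)-\phi_t(1)]\,\td t/t=\ln p$, the integral of the right side against $\td t/t$ is
$\tr{\rho(\ln\rho-\ln\sigma)}-\sum_kq_k\tr{\ell_k\ln\ell_k}=\delta$.
The integral of the left side is
\begin{equation}
\sum_b\int_0^\infty\td t\,s_b\,\big\|\left[J\phi_{ts_b}(\rho)-\phi_t(\ell)J\right]\ket{b}\big\|_2^2\,.
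\end{equation}
The substitution $u=ts_b$ in each term proves Eq.~\eqref{resolvent}.

To pass between $\phi_u$ and the square root, we use that for positive semidefinite $P,P'$ and any map $V$ between their spaces,
\begin{equation}
\label{compare}
\big\|V\sqrt P-\sqrt{P'}\,V\big\|_2^2\leq\int_0^\infty\td u\,\big\|V\phi_u(P)-\phi_u(P')V\big\|_2^2\leq\frac43\,\big\|V\sqrt P-\sqrt{P'}\,V\big\|_2^2\,.
\end{equation}
Written in the eigenbases of $P$ and $P'$, this reduces to a statement about two numbers $p,p'\geq0$. If one of them vanishes, the integral equals $(\sqrt p-\sqrt{p'})^2$. Otherwise, with $p/p'=e^{2\omega}$,
\begin{equation}
\int_0^\infty\td u\,[\phi_u(p)-\phi_u(p')]^2=2\sqrt{pp'}\left(\cosh\omega-\frac{\omega}{\sinh\omega}\right),\qquad
(\sqrt p-\sqrt{p'})^2=2\sqrt{pp'}\,(\cosh\omega-1)\,.
\end{equation}
Equation \eqref{compare} follows from $0\leq1-\omega/\sinh\omega\leq(\sinh\omega)/\omega-1\leq(\cosh\omega-1)/3$, where the last step compares power series.

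\paragraph*{The approximate eigenvectors}
We apply the rounding theorem with the labels $z=(k,c,x)$, summing over $k$ and $c$ and integrating over $x$, and with
\begin{equation}
\label{choice}
\ket{v_z}=F_xM_k^{1/2}\ket{c}\,,\qquad a_z=\sqrt{\lambda_x\ell_k}\,,\qquad\lambda_x=e^{2x-2\epsilon^2}\,.
\end{equation}
The first condition in Eq.~\eqref{frame} follows from $\sum_kM_k=\id$ and $\int\td x\,F_x^2=\id$. The second follows from $\tr{\ell_k}=1$ and $\int\td x\,\lambda_xf(x-h_b)^2=s_b$. Taking adjoints in Eq.~\eqref{defU} and using the first inequality in Eq.~\eqref{compare},
\begin{equation}
\label{Ubound}
U=\int\td x\,\big\|JF_xA-\sqrt{\lambda_x\ell}\,JF_x\big\|_2^2\leq\int\td x\int_0^\infty\td u\,\big\|JF_x\phi_u(\rho)-\phi_u(\lambda_x\ell)JF_x\big\|_2^2\,.
\end{equation}
The operator inside the last norm is the sum of three terms,
\begin{equation}
\begin{split}
R_1&=J\,[F_x,\phi_u(\rho)]\,,\\
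R_2&=\sum_bf(x-h_b)\left[J\phi_u(\rho)-\phi_u(s_b\ell)J\right]\proj{b}\,,\\
R_3&=\sum_bf(x-h_b)\left[\phi_u(s_b\ell)-\phi_u(\lambda_x\ell)\right]J\proj{b}\,.
\end{split}
\end{equation}
The integral of $\|R_1\|_2^2$ over $x$ and $u$ is at most $4\kappa/3$, by Eq.~\eqref{compare}. The integral of $\|R_2\|_2^2$ is at most $\delta$, by Eq.~\eqref{resolvent}. By Eq.~\eqref{compare} again, the integral of $\|R_3\|_2^2$ is at most
\begin{equation}
\frac43\sum_bs_b\big\|\sqrt\ell\,J\ket{b}\big\|_2^2\int\td y\,f(y)^2\left(1-e^{y-\epsilon^2}\right)^2=\frac43\left(2-2e^{-\epsilon^2/2}\right)\leq\frac43\,\epsilon^2\,.
\end{equation}
Here the sum over $b$ equals $\tr{\ell J\sigma J^\dagger}=1$, by Eq.~\eqref{traces}. The triangle inequality in Eq.~\eqref{Ubound} therefore gives
\begin{equation}
\label{Ufinal}
\sqrt U\leq\sqrt\delta+\frac2{\sqrt3}\left(\epsilon+\sqrt\kappa\right)\,.
\end{equation}

If $\rho$ commutes with $\sigma$, then $\kappa=0$. Letting $\epsilon\to0$ in Eqs.~\eqref{round1} and \eqref{Ufinal} proves Eq.~\eqref{quadratic}. In general, Eq.~\eqref{general} is trivial for $\delta^{1/4}\geq1/11$, because $T(\rho)\leq1$. Otherwise take any $\theta$ with $\delta^{1/4}<\theta\leq1/11$ and choose $\epsilon^2=\sqrt{3/2}\,\theta^2$. Equations \eqref{kappa} and \eqref{Ufinal} give
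\begin{equation}
\label{numbers}
\sqrt U\leq\theta\left[\theta+\frac2{\sqrt3}\left((3/2)^{1/4}+\sqrt{(3/2)^{1/2}+4\theta^2}\right)\right]\leq2.7\,\theta\,.
\end{equation}
Thus $T(\rho)\leq10.8\,\theta$ by Eq.~\eqref{round1}. Letting $\theta$ decrease to $\delta^{1/4}$ completes the proof of Eq.~\eqref{general}, and with it the proof of Eq.~\eqref{main}.

\paragraph*{Equality conditions}
The construction also relates the nearby commuting ensemble to the measurement that was performed. For every state and POVM as above, there are an orthonormal basis $e$, outcomes $k_n$, and a probability distribution $\{\mu_n\}$ such that
\begin{equation}
\label{structure}
\frac12\Big\|\rho-\sum_n\mu_n\proj{e_n}\otimes\ell_{k_n}\Big\|_1\leq16\,\delta^{1/4}\,.
\end{equation}
Again only $\delta^{1/4}<1/11$ needs an argument. With the choice \eqref{choice}, the operator $K^2$ in Eq.~\eqref{round2} has the required form, apart from its trace. Normalizing it at most doubles the distance, since $|\tr{K^2}-1|\leq\|\rho-K^2\|_1$. By Eq.~\eqref{numbers} the distance is then at most $2\sqrt8\times2.7\,\theta<16\,\theta$. The states of the required form make up a compact set, so we may let $\theta$ decrease to $\delta^{1/4}$.

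For an ensemble, put $\Lambda=\sum_n\mu_n\proj{e_n}$ and $L_j=\sum_n(\pi_{k_n|j}/q_{k_n})\proj{e_n}$. Equation \eqref{structure} reads
\begin{equation}
\label{stable}
\frac12\sum_j\pi_j\,\|\rho_j-\Lambda L_j\|_1\leq16\,(\chi-I)^{1/4}\,.
\end{equation}
Each signal state is therefore close, on average, to a fixed diagonal state multiplied by likelihood ratios of the observed outcomes. Since $\sum_j\pi_jL_j=\id$, the case $\chi=I$ gives $\Lambda=\bar\rho$ and $\rho_j=\bar\rho L_j$. For invertible states this says that $\ln\rho_j-\ln\bar\rho$ is diagonal in a common basis, with entries among the numbers $I_{k,j}=\ln(\pi_{k|j}/q_k)$. Equation \eqref{stable} is in this sense a stable counterpart of the conditions for $\chi=I$ in Refs.~\cite{rus02,kaf12}.

\paragraph*{Optimality and comparison}
Qubits suffice to show that both exponents are optimal. A qubit with a Bloch vector of length $r$ has entropy $\ln2-\xi(r^2)$, where $\xi(y)=y/2+y^2/12+O(y^3)$. Dephasing along an axis at angle $\vartheta$ to this vector moves the state by the trace distance $\frac r2\sin\vartheta$. The angles between any axis and two orthogonal vectors satisfy $\sin\vartheta+\sin\vartheta'\geq\sin^2\vartheta+\sin^2\vartheta'\geq1$, with equality when the axis is parallel to one of the vectors.

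First take two equally likely states with the orthogonal Bloch vectors $(\pm r,0,r)$, and measure along the $x$ axis. Then
\begin{equation}
T=\frac r{\sqrt8}\,,\qquad\chi-I=\xi(2r^2)-2\xi(r^2)=\frac{32}3\,T^4+O(T^6)\,.
\end{equation}
So no inequality $\chi-I\geq c\,T^p$ with a universal $c>0$ holds for $p<4$.

Next take four equally likely states with Bloch vectors $(\pm r,0,0)$ and $(0,0,\pm r)$, where $0<r<1$, and measure along the $z$ axis. Now $\bar\rho=\id/2$ and
\begin{equation}
T=\frac r4\,,\qquad\chi-I=\frac12\,\xi(r^2)=4T^2+O(T^4)\,,
\end{equation}
so the exponent in Eq.~\eqref{quadratic} is optimal too. For invertible signal states and a projective measurement, the efficacy of Ref.~\cite{kaf12} is $\gamma=\sum_j\pi_j\tr{\exp(\ln\bar\rho+\sum_kI_{k,j}M_k)}$. In this example it equals $\sum_{j,k}\pi_j\pi_{k|j}=1$. The correction in Eq.~\eqref{kd} thus vanishes for every $r$, whereas Eq.~\eqref{quadratic} gives the correct order of the gap.

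To compare with the recovery bounds, take a spin $s$ with components $S_x,S_y,S_z$, dimension $d=2s+1$, and six equally likely states $\rho_{\pm i}=[\id\pm S_i/(2s)]/d$. Measure with $M_k=d\,w_k\proj{\mathbf n_k}$. Here $\ket{\mathbf n}$ is a spin coherent state, and $(w_k,\mathbf n_k)$ is a finite quadrature rule with positive weights that reproduces the spherical average of all polynomials of degree at most $2s+1$. Then $\pi_{k|\pm i}/q_k=1\pm n_{k,i}/2$ and $\sum_kn_{k,i}M_k=S_i/(s+1)$. As $\bar\rho=\id/d$, all rotated Petz maps agree, and by Eq.~\eqref{tau} they return $\tau_{\pm i}=[\id\pm S_i/(2s+2)]/d$. The fidelity and measured relative entropy corrections of Refs.~\cite{wil15,jun18,sut17} are at most the average of
\begin{equation}
D(\rho_{\pm i}\|\tau_{\pm i})\leq\tr{(\rho_{\pm i}-\tau_{\pm i})^2\,\tau_{\pm i}^{-1}}\leq\frac1{2(s+1)^2}\,.
\end{equation}
For an optimal basis $e$ we have $\sum_i\|S_i-\mc{D}_e(S_i)\|_1=12\,s\,d\,T$. Let $V_i=\exp(\mathrm{i}S_i/\sqrt s)$. This unitary is within $\|S_i-\mc{D}_e(S_i)\|_1/\sqrt s$ in trace norm of the diagonal unitary $\exp(\mathrm{i}\mc{D}_e(S_i)/\sqrt s)$, and diagonal unitaries commute. Hence
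\begin{equation}
24\sqrt s\,d\,T\geq\|[V_x,V_y]\|_1\geq\tfrac12\|[V_x,V_y]\|_2^2=d-\mathrm{Re}\,\tr{V_xV_yV_x^\dagger V_y^\dagger}\,.
\end{equation}
The operator in the trace is a rotation by an angle $\varphi=s^{-1}+O(s^{-3/2})$. Its trace is $\sin(d\varphi/2)/\sin(\varphi/2)=d\,[\sin1+o(1)]$ as $s\to\infty$. Therefore $T\geq[1-\sin1-o(1)]/(24\sqrt s)$. The correction \eqref{quadratic} is at least of order $1/s$, while these recovery corrections are at most of order $1/s^2$.

The earlier corrections can be the larger ones in other cases, for example when a commuting ensemble is measured badly. The bounds may of course be combined, as in $\chi-I\geq\max\{-\ln\gamma,(T/11)^4\}$.

\subparagraph{Concluding remarks}
A finite ensemble in finite dimensions that nearly attains Holevo's bound is close to a commuting ensemble, at a rate that involves neither the dimension nor the number of states. The rate is $(\chi-I)^{1/4}$ in general, and $(\chi-I)^{1/2}$ when the average state commutes with the signal states. Neither exponent can be improved, and both bounds extend to quantum discord. We have not determined the best constants. The proof and the examples place the optimal $c$ in $\chi-I\geq c\,T^4$ between $11^{-4}$ and $32/3$, and the optimal constant in the quadratic bound between $1/16$ and $4$.

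\end{document}
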